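# The golden ratio threshold for gradient descent on the unsmoothed lower order penalty function with linear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalty function of order $k\in(0,1)$ has an unbounded gradient, and it is usually smoothed before a gradient method is applied. We determine when this is necessary. Consider linear equality constraints, a smooth objective with bounded second and third derivatives, and prescribed small step sizes $s_t$ that decrease to zero with $\sum s_t=\infty$. If $k<(3-\sqrt5)/2$, then gradient descent fails to converge to a feasible point from almost every starting point, for every such step size sequence and every penalty parameter. If $k>(3-\sqrt5)/2$, the objective is strongly convex, the constraints are consistent and the penalty parameter is large, then gradient descent with small harmonic steps converges to the solution from almost every starting point. Under the same hypotheses, a general step size sequence succeeds on a set of positive measure if and only if $\sum s_t^{1/((1-k)(2-k))}<\infty$. With Gaussian gradient noise, this condition characterizes almost sure convergence. For nonconvex objectives, we show under the same sufficient step size conditions that bounded iterates almost surely have only stationary limit points.

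**MSC:** 90C30; 90C26; 65K05

**Keywords:** Lower order penalty function; Exact penalty function; Non-Lipschitz optimization; Gradient descent; Expanding map

## 1 Introduction

We start from the problem

$$\min f_0(x)\quad\text{s.t. } f_i(x)\le0,\quad i\in I=\{1,\dots,m\},\tag{P}$$

with smooth functions on $\mathbb R^n$, and its lower order penalty function

$$\varphi_{q,k}(x)=f_0(x)+q\sum_{i\in I}\max\{f_i(x),0\}^k,\qquad q>0,\quad 0<k<1.\tag{1.1}$$

The case $k=1$ goes back to Zangwill [1]. Wu et al. [2] proved exactness of (1.1) under a second order condition. Since the gradient of (1.1) blows up at the constraints, smooth approximations were constructed in [2–4], and by Lian and Niu [5] for $k\in[\frac12,1)$. Related non-Lipschitz problems are treated by smoothing [6] or by proximal steps [7].

The motivation given in [5] is that nonsmoothness obstructs gradient methods. We ask for which orders $k$ this is true. The convergence theory of the subgradient method does not answer the question. The theorem of Davis et al. [8] and its recent refinements [9, 10] require local Lipschitz continuity. Burke and Lin [11] analyze a different algorithm, gradient sampling, for directionally Lipschitz functions. That class excludes (1.1) as soon as the constraints contain a linear equation, written as two opposite inequalities.

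Our main results concern this last case. Let $f_i(x)=\langle a_i,x\rangle-b_i$ with $a_i\ne0$ and $m\ge1$. For the constraints $\pm f_i\le0$, the function (1.1) becomes

$$\varphi(x)=f_0(x)+q\sum_{i\in I}|f_i(x)|^k.\tag{1.2}$$

The vectors $a_i$ may be linearly dependent. Thus (1.2) also covers $\ell_k$ regularization and $\ell_k$ regression. Put

$$\alpha=\frac1{1-k},\qquad \beta=\frac1{(1-k)(2-k)},\qquad k_*=\frac{3-\sqrt5}{2}=0.3819\ldots$$

The number $k_*$ is the inverse square of the golden ratio, and $\beta>1$ exactly when $k>k_*$.

We study the iteration $x^{t+1}=x^t-s_t\nabla\varphi(x^t)$, with or without Gaussian gradient noise. The steps are small, nonincreasing, nonsummable and tend to zero, and $f_0$ has bounded second and third derivatives. For $k\neq k_*$, the decisive condition is

$$\sum_t s_t^{\beta}<\infty.\tag{1.3}$$

If (1.3) fails, as it must when $k<k_*$, then convergence to a feasible point has probability zero (Theorem 4.1). Suppose that (1.3) holds, $f_0$ is strongly convex, the constraints are consistent and $q$ is large. Then the noisy iteration converges to the solution almost surely. The noiseless iteration does so from a set of positive measure, and from almost every point for small harmonic steps (Theorem 4.2). Nonconvex objectives are covered by Theorems 3.1 and 4.1. To our knowledge, neither the threshold nor the almost everywhere convergence was known.

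The difficulty is that an iterate landing very close to a constraint is thrown far away. We control these events through the concavity of $|u|^k$ on each side of zero. It makes the gradient map expand distances across the constraints, so the iterates cannot concentrate there.

Several tools are adapted from other areas. Distortion estimates for expanding maps go back to Rényi [12], and densities on unstable graphs are used as in [13]. The logarithmic analogue of our gradient map was studied in [14]. For a fixed map in one dimension, the competition between a singularity and a slow return is familiar from intermittent dynamics [15]. The convex body of Sect. 2 is of the kind used for reflection problems [16] and is related to boundedness results for products of projections [17]. The treatment of noise follows the idea behind Stam's inequality [18].

Section 2 describes the gradient map. Section 3 gives the algorithm and proves convergence, and Sect. 4 proves that (1.3) is sharp. Section 5 shows that the threshold disappears for bounded noisy iterations on strictly feasible convex programs. Examples and conclusions follow in Sects. 6 and 7.

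## 2 The unsmoothed penalty function

The following assumption is in force in Sects. 2–4.

**Assumption 2.1** The function $f_0$ is of class $C^\infty$, its third derivatives are bounded, and $\|\nabla^2f_0\|\le L$ for some $L>0$.

We write $P_U$ for the orthogonal projection onto a subspace $U$. The letters $c,C$ denote positive constants, which may change from line to line and never depend on the iteration index.

**Lemma 2.1** *Let $a_1,\dots,a_m$ be nonzero vectors in a Euclidean space $V$. There is $\rho>0$ such that, for each $\delta>0$, there is an even convex function $G_\delta$ on $V$ with*

$$|p|^2\le G_\delta(p)\le|p|^2+\delta^2\rho^2,$$

*which has at every $p$ a subgradient $2v$ satisfying*

$$|v-p|\le\delta\rho,\qquad \langle a_i,v\rangle\big(\langle a_i,p\rangle-h\big)\ge0\quad\text{for all } i \text{ and all } |h|\le\delta.\tag{2.1}$$

*Proof* By scaling, take $\delta=1$. Let $U$ range over all intersections of the hyperplanes $a_i^\perp$, including $V$ itself. Let $\epsilon_0$ be the least nonzero value of $|P_Ua_i|$. Choose $0=\rho_0<\rho_1<\dots<\rho_{\dim V}=\rho$ with

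$$\epsilon_0\sqrt{\rho_{j+1}^2-\rho_j^2}>1+\rho_j\max_i|a_i|,$$

and set

$$G_1(p)=\max_U\big(|P_Up|^2+\rho_{\operatorname{codim}U}^2\big).$$

Suppose that $U$, of codimension $j$, attains the maximum at $p$, and let $v=P_Up$. Then $2v$ is a subgradient. Comparison with the term for $V$ gives $|p-v|\le\rho_j$.

If $P_Ua_i=0$, then $\langle a_i,v\rangle=0$. Otherwise, comparison with the term for $U\cap a_i^\perp$ gives

$$\langle a_i,v\rangle^2/|P_Ua_i|^2\ge\rho_{j+1}^2-\rho_j^2.$$

Hence $|\langle a_i,v\rangle|>|\langle a_i,p-v\rangle-h|$ for $|h|\le1$, which proves (2.1). □

For weights $w_i\ge0$, write $A_w=\mathrm{Id}+\sum_iw_ia_ia_i^T$.

**Lemma 2.2** *There is a symmetric convex body $K\subset V$ such that, for all $w_i\ge0$,*

$$A_w^{-1}\Big(p+\sum_iw_ih_ia_i\Big)\in K\quad\text{whenever } p\in K,\ |h_i|\le1.\tag{2.2}$$

*Its support function $N$ is a norm and satisfies*

$$N(v)+\sum_iw_i|\langle a_i,v\rangle|\le N(A_wv).\tag{2.3}$$

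*Moreover, if $\|E\|\le\frac12$ and $B=(A_w+E)^{-1}$, then*

$$|\langle a_i,Ba_i\rangle|+|B^Ta_i|^2\le\frac C{1+w_i},\tag{2.4}$$

*where $C$ depends only on the vectors $a_i$.*

*Proof* Take $K=\{G_1\le1+\rho^2\}$. The vector $p'$ on the left of (2.2) satisfies

$$p-p'=\sum_iw_i\big(\langle a_i,p'\rangle-h_i\big)a_i.$$

The subgradient inequality at $p'$ and (2.1) give $G_1(p')\le G_1(p)$, proving (2.2). Pairing (2.2) with $A_wv$ and maximizing over $p$ and the $h_i$ gives (2.3).

Finally, $B=A_w^{-1/2}B_0A_w^{-1/2}$ with $\|B_0\|\le2$. Also $\|A_w^{-1/2}\|\le1$ and $|A_w^{-1/2}a_i|^2\le|a_i|^2/(1+w_i|a_i|^2)$. This gives (2.4). □

Call the components of $\Omega=\{x:f_i(x)\ne0,\ i\in I\}$ *cells*. For $s>0$, put

$$T_s(x)=x-s\nabla\varphi(x),\qquad \ell=\big(qk(1-k)s\big)^{1/(2-k)},\qquad w(u)=(\ell/|u|)^{2-k}.$$

With $w_i=w(f_i(x))$, we have $DT_s=A_w-s\nabla^2f_0$ on $\Omega$. Since $\ell/|u|\le1+w(u)$,

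$$|w'|\le3w(1+w)/\ell.\tag{2.5}$$

Note also that $s^\alpha/\ell$ is a constant multiple of $s^\beta$.

**Lemma 2.3** *If $sL\le\frac12$, then $T_s$ maps every cell diffeomorphically onto $\mathbb R^n$.*

*Proof* Fix $y$. The function $\frac12|x|^2-s\varphi(x)-\langle y,x\rangle$ is continuous and strongly convex on the closure of the cell, so it has a unique minimizer there. Moving a small distance $\epsilon$ from a boundary point towards an interior point lowers it by at least $c\epsilon^k-C\epsilon$. The minimizer is therefore interior, and it is the unique solution of $T_s(x)=y$ in the cell. Finally, $DT_s\succeq\frac12\mathrm{Id}$. □

## 3 A gradient method

**Algorithm 3.1**

Step 1. Fix $q>0$, $k\in(0,1)$, $\sigma\ge0$ and $x^0\in\Omega$. Choose a positive nonincreasing sequence with $s_0\le1/(2L+2)$, $s_t\to0$ and $\sum s_t=\infty$. Set $t=0$.

Step 2. Draw $\xi_t\sim\mathcal N(0,\sigma^2\mathrm{Id})$ independently of the past, and set

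$$x^{t+1}=x^t-s_t\big(\nabla\varphi(x^t)+\xi_t\big).\tag{3.1}$$

Step 3. Increase $t$ by one and return to Step 2.

**Remark** For $\sigma=0$ this is ordinary gradient descent. In the analysis, $x^0$ has density $\varrho_0\propto\exp(-\sqrt{1+|x|^2})$. Thus "almost surely" means for Lebesgue almost every starting point and almost every noise sequence. By Lemma 2.3, each $x^t$ has an absolutely continuous law, so the algorithm is almost surely well defined.

Let $\ell_t$ be the value of $\ell$ for $s=s_t$, and put

$$\Pi_t=\prod_{j<t}(1-Ls_j)^{-1}\ \text{ if }\sigma=0,\qquad \Pi_t=1\ \text{ if }\sigma>0.$$

**Lemma 3.1** *For all $t\ge0$, $i\in I$ and $\delta>0$,*

$$\mathbb P\big(|f_i(x^t)|\le\delta\big)\le C\,\Pi_t\,\delta/\ell_t.$$

*Proof* Call a square integrable random vector $p$ a *score* of a random vector $X$ if

$$\mathbb E\nabla g(X)=-\mathbb E[g(X)p]\quad\text{for all } g\in C_c^\infty(\mathbb R^n).$$

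By a cutoff argument, this identity extends to bounded smooth $g$ with bounded gradient. Take $g=\zeta\circ f_i$, where $|\zeta|\le2\delta$ and $\zeta'\ge\mathbf 1_{[-\delta,\delta]}$. This yields $\mathbb P(|f_i(X)|\le\delta)\le C\delta\,\mathbb E|p|$. It therefore suffices to construct scores $p_t$ of $x^t$ with $\mathbb E|p_t|\le C\Pi_t/\ell_t$.

Start with the bounded score $p_0=\nabla\log\varrho_0(x^0)$. Given $p_t$, abbreviate $s=s_t$, $\ell=\ell_t$, $T=T_s$ and $B=(DT)^{-1}$. For $g\in C_c^\infty$ and $e\in\mathbb R^n$, the vector field $(g\circ T)Be$ has compact support in $\Omega$, by Lemma 2.3. The Piola identity $\operatorname{div}((\det DT)Be)=0$ shows that its divergence is

$$\langle\nabla g\circ T,e\rangle-(g\circ T)\langle\nabla\log\det DT,Be\rangle.$$

Consequently $p'=B(p_t-\nabla\log\det DT)$, evaluated at $x^t$, satisfies the score identity for $T(x^t)$.

We have

$$\nabla\log\det DT=\sum_iw'(f_i)\langle a_i,Ba_i\rangle a_i+O(s).$$

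Hence (2.4) and (2.5) give a constant $C_0$ such that

$$A_wp'=p_t+\sum_iw_ih_ia_i+s\nabla^2f_0\,p'+O(s),\qquad |h_i|\le C_0/\ell.$$

Let $D_t$ denote the Euclidean distance to $(C_0/\ell_t)K$. Use (2.2), together with $\|A_w^{-1}\|\le1$ and $|p'|\le D_t(p')+C/\ell$. We obtain

$$(1-Ls)D_t(p')\le D_t(p_t)+C_1s/\ell.\tag{3.2}$$

In particular, $p'$ is square integrable. Note that $D_{t+1}\le D_t$.

If $\sigma=0$, take $p_{t+1}=p'$. By (3.2), the quantity $\ell_tD_t(p_t)+C_1/L$ grows by a factor of at most $(1-Ls_t)^{-1}$ in one step. Thus $|p_t|\le C\Pi_t/\ell_t$.

If $\sigma>0$, then $p'$ is a score of $x^{t+1}$ by independence. So is $\xi_t/(s\sigma^2)$, by Gaussian integration by parts. With $\lambda=L+1$, take their convex combination

$$p_{t+1}=(1-\lambda s)p'+\lambda\xi_t/\sigma^2.$$

Since $\xi_t$ is centered and independent of $p'$, and $K$ is convex and contains $0$,

$$\mathbb E D_t(p_{t+1})^2\le(1-\lambda s)^2\,\mathbb E D_t(p')^2+n\lambda^2/\sigma^2.$$

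Now $1-\lambda s\le(1-s)(1-Ls)$ and $\ell^2\le Cs$. So (3.2) and convexity of the square give

$$\mathbb E D_{t+1}(p_{t+1})^2\le(1-s)\,\mathbb E D_t(p_t)^2+Cs/\ell^2.$$

By induction, $\ell_t^2\,\mathbb E D_t(p_t)^2$ is bounded. □

For $J\subset I$, write

$$\psi_J=f_0+q\sum_{i\notin J}|f_i|^k,\qquad V_J=\operatorname{span}\{a_i:i\in J\}.$$

**Definition 3.1** A point $x$ with active set $J=\{i:f_i(x)=0\}$ is *stationary* if $\nabla\psi_J(x)\in V_J$. A sequence *settles on $J$* if it is bounded, $f_i(x^t)\to0$ for $i\in J$, and $\liminf|f_i(x^t)|>0$ for $i\notin J$.

Every local minimizer of $\varphi$ is stationary. At a feasible point, stationarity is the KKT condition of the constrained problem.

We shall sometimes use the growth condition

$$\langle\nabla f_0(x),x\rangle\ge c|x|^2-C,\tag{3.3}$$

which holds for strongly convex $f_0$. Define the penalty step and the averaged noise by

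$$\Delta_t=-s_t\nabla(\varphi-f_0)(x^t),\qquad e_0=0,\qquad e_{t+1}=(1-s_t)e_t+s_t\xi_t.$$

**Lemma 3.2** *Consider a run of Algorithm 3.1 with $\Delta_t\to0$ and $e_t\to0$.*

(1) *If the run is bounded, then it settles on some $J$, the values $\varphi(x^t)$ converge, and every limit point is stationary.*

(2) *If (3.3) holds, then the run is bounded. If, in addition, the constraints are consistent and $q\ge q_0$, then $J=I$. Here $q_0$ depends only on $k$ and $f_0,\dots,f_m$.*

*Proof* The sequence $\tilde x^t=x^t+e_t$ satisfies

$$\tilde x^{t+1}=\tilde x^t-s_t\big(\nabla\varphi(x^t)+e_t\big).$$

(1) Here $\tilde x^{t+1}-x^t\to0$ and $x^{t+1}-x^t\to0$. Choose a limit point $\bar x$ whose active set $J$ is maximal among those of all limit points. If $J$ is empty, the run settles on $J$. Otherwise put $z^t=P_{V_J}(x^t-\bar x)$, and define $\tilde z^t$ in the same way from $\tilde x^t$.

Apply Lemma 2.1 in $V_J$ to the vectors $a_i$, $i\in J$, at the point $\tilde z^{t+1}$. For fixed $\delta$ and large $t$, (2.1) gives $\langle a_i,v\rangle f_i(x^t)\ge0$ for $i\in J$. Since these vectors span $V_J$,

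$$\sum_{i\in J}|f_i(x^t)|^{k-1}|\langle a_i,v\rangle|\ge c|z^t|^{k-1}|v|.$$

The subgradient inequality therefore gives

$$G_\delta(\tilde z^{t+1})-G_\delta(\tilde z^t)\le-2s_t|v|\Big(cq|z^t|^{k-1}-|\nabla\psi_J(x^t)|-|e_t|\Big),\tag{3.4}$$

where $|v|\ge|z^t|-\delta\rho-o(1)$ and $c$ does not depend on $q$ or $\delta$.

By maximality of $J$ and compactness, the numbers $|f_i(x^t)|$, $i\notin J$, are bounded away from zero when $t$ is large and $|z^t|$ is small. Hence, for small $\epsilon$ and large $t$, the right side of (3.4) is nonpositive whenever $|z^t|\le2\epsilon$.

Take $\delta\rho=\epsilon/2$. A passage of $|z^t|$ from below $\epsilon$ to above $2\epsilon$ would increase $G_\delta$, so it cannot occur at large times. Since $\liminf|z^t|=0$, it follows that $z^t\to0$. Thus the run settles on $J$.

The rest is the usual argument of stochastic approximation [19]. Let $y^t$ be the projection of $\tilde x^t$ onto $\bar x+V_J^\perp$, and let $\psi$ be the restriction of $\psi_J$ to this affine space. Then $y^t-x^t\to0$, $\psi$ is smooth near the limit set, and

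$$y^{t+1}=y^t-s_t\big(\nabla\psi(y^t)+o(1)\big),\qquad \psi(y^{t+1})\le\psi(y^t)-s_t\big(|\nabla\psi(y^t)|^2-o(1)\big).$$

A regular value of $\psi$ can thus be crossed upwards only finitely often. Regular values are dense by Sard's theorem, so $\psi(y^t)$ converges, and hence so does $\varphi(x^t)$.

Suppose that $\nabla\psi\ne0$ at a limit point. Since $\sum s_t=\infty$, the sequence would leave a small fixed ball around that point after each close approach. Each such passage would lower $\psi$ by a fixed amount, contradicting convergence.

(2) Apply Lemma 2.1 in $\mathbb R^n$ with $\delta=\max_i(|b_i|+2|a_i|)$. Suppose that $|\Delta_t|\le1$ and $|e_t|\le1$. The subgradient inequality at $\tilde x^t+\Delta_t$ and (2.1) give

$$G_\delta(\tilde x^t+\Delta_t)\le G_\delta(\tilde x^t).$$

The subgradient inequality at $\tilde x^{t+1}$ then gives

$$G_\delta(\tilde x^{t+1})\le G_\delta(\tilde x^t)-2s_t\langle v,\nabla f_0(x^t)+e_t\rangle,\qquad |v-x^t|\le C+Cs_t|x^t|.$$

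By (3.3) and the linear growth of $\nabla f_0$, there are $R<R_1$, independent of $q$, such that for sufficiently small $s_t$

$$G_\delta(\tilde x^{t+1})\le\begin{cases}G_\delta(\tilde x^t)-s_t,&|x^t|\ge R,\\ R_1^2,&|x^t|<R.\end{cases}\tag{3.5}$$

The second case occurs infinitely often, because $\sum s_t=\infty$. Hence $\limsup|x^t|\le R_1$.

If the constraints are consistent, (3.4) also holds with $J=I$, $\psi_I=f_0$ and any feasible $\bar x$. For $q\ge q_0$ its bracket is eventually at least $1$. If $\liminf|z^t|$ were positive, a small $\delta$ would give $G_\delta(\tilde z^t)\to-\infty$. So some limit point is feasible, and the run settles on $I$. □

**Theorem 3.1** *Suppose that Assumption 2.1 holds and $\sum s_t^\beta\Pi_t<\infty$. Then the following statements hold almost surely.*

(1) *If $\{x^t\}$ is bounded, then it settles on some $J$, the values $\varphi(x^t)$ converge, and every limit point is stationary.*

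(2) *Under (3.3), $\{x^t\}$ is bounded. If the constraints are also consistent and $q\ge q_0$, then every limit point is a feasible KKT point.*

*For $k>k_*$, the summability hypothesis holds for $s_t=\theta/(t+t_0)$ if either $\sigma>0$, or $\sigma=0$ and $\theta L<\beta-1$.*

*Proof* For each $\epsilon>0$, Lemma 3.1 gives

$$\mathbb P\big(s_t|f_i(x^t)|^{k-1}\ge\epsilon\big)=\mathbb P\big(|f_i(x^t)|\le(s_t/\epsilon)^\alpha\big)\le C\epsilon^{-\alpha}s_t^\beta\Pi_t.$$

By the Borel–Cantelli lemma, $\Delta_t\to0$ almost surely.

For $\sigma>0$, divide the indices into consecutive blocks on which $\sum s_t\in[1,2]$. On a block beginning at $j$, the largest partial sum of $s_t\xi_t$ exceeds $\epsilon$ in norm with probability at most $C\exp(-c\epsilon^2/s_j)$. These probabilities are summable, since $\sum s_j^\beta<\infty$. Summation by parts gives, uniformly over the block and its right endpoint,

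$$|e_t|\le|e_j|\prod_{l=j}^{t-1}(1-s_l)+o(1).$$

The product over a whole block is at most $e^{-1}$, so $e_t\to0$. Now apply Lemma 3.2.

For harmonic steps and $\sigma=0$, we have $\Pi_t=O(t^{\theta L})$. This proves the last assertion. □

## 4 Sharpness of the step size condition

To prove necessity, we need a lower bound on the probability of landing near a constraint. We obtain it for a modified function that agrees with $\varphi$ along the runs of interest.

Let $J\ne\emptyset$, and write $x=(z,y)\in V_J\times V_J^\perp$ and $u_i=\langle a_i,z\rangle$. Let $F$ be smooth with bounded second and third derivatives. Given $\Lambda,r>0$ with

$$qk(1-k)(2r)^{k-2}\ge\Lambda,\tag{4.1}$$

choose a smooth even convex function $\chi$ with $\chi=0$ on $[-r,r]$ and $\chi''=1$ outside $[-2r,2r]$. Put

$$\vartheta(u)=q|u|^k-\Lambda\chi(u),\qquad \Phi(x)=F(x)+\sum_{i\in J}\vartheta(u_i).$$

The *model iteration* is (3.1) with $\Phi$ in place of $\varphi$, started at a time $\tau$ with density $\varrho_0$.

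We also discount long steps smoothly. Fix a smooth $\eta:\mathbb R\to[0,1]$ with $|\eta'|\le1$, $\eta=0$ on $[-1,1]$ and $\eta=1$ outside $(-3,3)$. Define

$$M_t=\exp\Big(-\sum_{j=\tau}^{t-1}\sum_{i\in J}\eta\big(s_j\vartheta'(u_i^j)\big)\Big).$$

**Lemma 4.1** *There are $\Lambda$ and $C$, depending only on $F$ and the vectors $a_i$, with the following property. If (4.1) holds and $\tau$ is sufficiently large, then for $t\ge\tau$ and $i\in J$ the measure $S\mapsto\mathbb E[M_t;\,u_i^t\in S]$ has a density $g_{t,i}$ satisfying*

$$g_{t,i}(u)\le e^{C|u-u'|/\ell_t}g_{t,i}(u')\quad\text{for all } u,u'.\tag{4.2}$$

*Proof* All constants in this proof are independent of $\Lambda$, $r$ and $q$. We first take $\Lambda$ large, and then $\tau$ large. Abbreviate $s=s_t$ and $\ell=\ell_t\le1$, and now let $w=-s\vartheta''$. By (4.1), $w\ge\Lambda s$. Inequality (2.5) still holds once $\ell\sup|\chi'''|\le1$. Let $K,N$ be given by Lemma 2.2 in $V_J$.

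Condition on $y^\tau$ and on all the noise. We claim that the law of $x^t$, weighted by $M_t$, is a finite sum of measures of the following kind. Each is carried by a smooth graph $y=Y(z)$ over all of $V_J$, has a smooth positive density $\varrho(z)$, and satisfies at every point

$$\|DY\|\le1,\qquad \ell_tH+C_1\sum_jN(\nabla Y_j)\le C_2,\qquad \nabla\log\varrho\in\frac{2C_0}{\ell_t}K.\tag{4.3}$$

Here $Y_j$ are the components of $Y$ and $H=\sum_j\|\nabla^2Y_j\|$. The constants are chosen below. At time $\tau$, $Y$ is constant and $|\nabla\log\varrho|\le1$, so the claim holds.

On one such graph, the next value of $z$ is, up to a translation,

$$Z(z)=z-s\sum_i\vartheta'(u_i)a_i-s\nabla_zF(z,Y(z)).$$

As in Lemma 2.3, the first two terms map each cell of $V_J$ diffeomorphically onto $V_J$, with a 1-Lipschitz inverse. The last term has Lipschitz constant $O(s)$. By the contraction principle, $Z$ also maps each cell diffeomorphically onto $V_J$. Each cell therefore produces a new graph and density:

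$$Y^+\circ Z=Y-s\nabla_yF(z,Y)+\text{const},\qquad \varrho^+\circ Z=\frac{\varrho\,\exp\big(-\sum_i\eta(s\vartheta'(u_i))\big)}{\det DZ}.\tag{4.4}$$

We have $DZ=A_w+E$, where $E=O(s)$ and $DE=O(s(1+H))$. Since $w_i\ge\Lambda s$ and the $a_i$ span $V_J$, the matrix $B=(DZ)^{-1}$ satisfies $\|B\|\le1-c\Lambda s$. We verify the three bounds in (4.3) for the new measure.

*Slope.* For large $\Lambda$, we have $\|DY^+\|\le(1+Cs)(1-c\Lambda s)\le1$.

*Curvature.* Let $v_j=\nabla Y_j^+(Z(z))$. Differentiating (4.4) gives $A_wv_j=\nabla Y_j+O(s)$. By (2.3),

$$N(v_j)+\sum_iw_i|\langle a_i,v_j\rangle|\le N(\nabla Y_j)+Cs.\tag{4.5}$$

Differentiating again gives

$$\nabla^2Y_j^+\circ Z=B^T\Big(\nabla^2Y_j-\sum_iw'(u_i)\langle a_i,v_j\rangle a_ia_i^T+O(s(1+H))\Big)B.$$

By (2.4) and (2.5), there is $C_1$ such that, for large $\Lambda$,

$$\ell\,H^+\circ Z\le(1-s)\ell H+Cs+C_1\sum_{i,j}w_i|\langle a_i,v_j\rangle|.$$

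Add $C_1$ times (4.5), summed over $j$. The terms containing $w_i$ cancel. Since $N(\nabla Y_j)$ is bounded, the quantity $Q=\ell H+C_1\sum_jN(\nabla Y_j)$ satisfies $Q^+\circ Z\le(1-s)Q+C_2s$ for some $C_2$. Thus the bound $Q\le C_2$ is preserved.

*Density.* Let $p=\nabla\log\varrho(z)$ and $p^+=\nabla\log\varrho^+(Z(z))$. Differentiate the second formula in (4.4), and use (2.4), (2.5) and $H\le C_2/\ell$. This gives

$$A_wp^+=p+\sum_iw_ih_ia_i+O\big(s/\ell+s|p^+|\big),\qquad |h_i|\le C_0/\ell,$$

where $C_0\ge1$ depends only on the $a_i$. Let $N^*$ be the norm with unit ball $K$, and put $\mu=\max\{2C_0/\ell,N^*(p^+)\}$. For $v\ne0$,

$$\langle p^+,A_wv\rangle\le\mu\Big(N(v)+\tfrac12\sum_iw_i|\langle a_i,v\rangle|+CsN(v)\Big)<\mu N(A_wv).$$

The strict inequality follows from (2.3) and $\sum_iw_i|\langle a_i,v\rangle|\ge c\Lambda sN(v)$, for large $\Lambda$. Hence $N^*(p^+)<\mu$, which forces $N^*(p^+)<2C_0/\ell$.

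Since $\ell_{t+1}\le\ell_t$, this proves the claim by induction. Each density thus satisfies $\varrho(z)\le e^{C|z-z'|/\ell_t}\varrho(z')$. Such an inequality survives summation, averaging over the conditioned variables and passage to a marginal. This gives (4.2). □

Define

$$\omega(s)=\begin{cases}s,&k<k_*,\\ s/\log(1/s),&k=k_*,\\ s^\beta,&k>k_*.\end{cases}$$

**Theorem 4.1** *Suppose that Assumption 2.1 holds and $\sum\omega(s_t)=\infty$; the latter is automatic for $k<k_*$. Then, for every $q>0$ and $\sigma\ge0$, Algorithm 3.1 almost surely does not settle on any nonempty $J$. In particular, it almost surely does not converge to a point at which some $f_i$, $i\in I$, vanishes.*

*Proof* Suppose that the run settles on $J\ne\emptyset$ with positive probability. Move the origin to a common zero of the $f_i$, $i\in J$. There is a compact set, disjoint from the other constraint hyperplanes, such that with positive probability the run eventually stays in it and $z^t\to0$. Choose $F\in C_c^\infty$ equal to $\psi_J$ near this set. Take $\Lambda$ from Lemma 4.1, and take $r$ small enough for (4.1) and for (4.7) below.

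*Reduction to the model.* Given the past, $z^{t+1}$ is symmetric about its conditional mean. Its norm is therefore at least the norm of that mean with probability at least $\frac12$. By the conditional Borel–Cantelli lemma, these means tend to zero almost surely on $\{z^t\to0\}$. Consequently $s_t\sum_i\vartheta'(u_i^t)a_i\to0$ on the runs under consideration.

Each of the finitely many cells of $V_J$ contains a vector $v$ with $\operatorname{sgn}(u_i)\langle a_i,v\rangle\ge1$ for all $i\in J$. Pairing with this vector shows that each $s_t\vartheta'(u_i^t)$ tends to zero.

Let $\mathcal E_t$ be the event

$$|u_i^j|\le r,\qquad |s_j\vartheta'(u_i^j)|\le1\qquad\text{for all } i\in J,\ \tau\le j\le t.$$

The law of $x^\tau$ is absolutely continuous and independent of the later noise, and $\varrho_0>0$. Hence, for large $\tau$, the model iteration satisfies $\mathbb P(\mathcal E_\infty)>0$. We work with the model from now on. Note that $M_t=1$ on $\mathcal E_t$.

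*Long steps.* If $|u_i^t|\le cs_t^\alpha$ with $c$ small, then $M_{t+1}\le e^{-1}M_t$. Also $\sum_t\mathbb E(M_t-M_{t+1})\le1$ and $s_t^\alpha=o(\ell_t)$. Thus (4.2) gives

$$\sum_t\pi_t<\infty,\qquad\text{where }\pi_t=s_t^\alpha\sum_{i\in J}g_{t,i}(0).\tag{4.6}$$

*Drift.* Let $W(z)=|z|^{2-k}$. Then

$$W(z+h)\le W(z)+\langle\nabla W(z),h\rangle+C|h|^{2-k}.$$

If $r$ is small and $0<|u_i|\le r$ for all $i\in J$, then

$$\langle\nabla W(z),\nabla_z\Phi(x)\rangle\ge(2-k)qk\,|z|^{-k}\sum_i|u_i|^k-C|z|^{1-k}\ge c.\tag{4.7}$$

Put $W_t=\mathbb E[W(z^t);\mathcal E_t]$. The noise is centered and $s_t^{2-k}=o(s_t)$. So, for large $t$,

$$W_{t+1}\le W_t-cs_t\,\mathbb P(\mathcal E_t)+C\sum_i\mathbb E\big[\min\{1,s_t^{2-k}|u_i^t|^{-1/\beta}\};\mathcal E_t\big].$$

Where $|u_i^t|\ge R\ell_t$, the minimum is at most $Cs_tR^{-1/\beta}$. Fix $R$ so large that this contribution is absorbed by half of the negative term. By (4.2), the remaining contribution is at most

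$$C\sum_ig_{t,i}(0)\int_0^{R\ell_t}\min\{1,s_t^{2-k}u^{-1/\beta}\}\,du.$$

The two entries of the minimum agree at $u=s_t^\alpha$. The integral is therefore $O(s_t^\alpha)$ if $\beta<1$, $O(s_t^\alpha\log(1/s_t))$ if $\beta=1$, and $O(s_t\ell_t)=O(s_t^{\alpha+1-\beta})$ if $\beta>1$. In all three cases,

$$W_{t+1}\le W_t-cs_t\,\mathbb P(\mathcal E_\infty)+C\pi_t\,s_t/\omega(s_t).$$

Multiply by the nonincreasing sequence $\omega(s_t)/s_t$ and sum. Since $W_t\ge0$, (4.6) yields $\mathbb P(\mathcal E_\infty)\sum\omega(s_t)<\infty$. This is a contradiction. □

We can now state the exact criterion.

**Theorem 4.2** *Suppose that Assumption 2.1 holds, $f_0$ is strongly convex, and the equations $f_i=0$, $i\in I$, are consistent. Let $x^*$ minimize $f_0$ subject to these equations, and let $k\ne k_*$. There is $q_1$, independent of the step sizes and of $\sigma$, such that Algorithm 3.1 has the following properties for $q\ge q_1$.*

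(1) *If $\sigma>0$, the probability that $x^t\to x^*$ is one when (1.3) holds, and zero otherwise.*

(2) *If $\sigma=0$, the set of starting points for which $x^t\to x^*$ has positive Lebesgue measure if and only if (1.3) holds. It has full measure if $\sum s_t^\beta\Pi_t<\infty$.*

*Proof* If (1.3) fails, then $\sum\omega(s_t)=\infty$, and Theorem 4.1 applies. The assertions about probability one and full measure follow from Theorem 3.1, since $x^*$ is the only KKT point. It remains to show that (1.3) gives positive measure when $\sigma=0$.

Move the origin to $x^*$, and take $J=I$ and $F=f_0$. Let $R,R_1$ be as in (3.5), and put $r=R_1\max_i|a_i|$. Neither $r$ nor $\Lambda$ depends on $q$, so (4.1) holds for large $q$. The model iteration then agrees with Algorithm 3.1 on the ball of radius $R_1$.

By (4.2) and $\int g_{t,i}\le1$, we have $g_{t,i}\le C/\ell_t$. Hence, for every $b>0$,

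$$\sum_{t\ge\tau}\sum_i\mathbb E\big[M_t;\,|u_i^t|\le bs_t^\alpha\big]\le Cb\sum_{t\ge\tau}s_t^\beta.\tag{4.8}$$

Fix $b$ so large that, on this ball, the inequalities $|u_i^t|>bs_t^\alpha$, $i\in I$, imply $|\Delta_t|\le1$ and $|s_t\vartheta'(u_i^t)|\le1$. Consider a model run with $|x^\tau|<R$. Up to and including the first time when one of these inequalities fails, it stays in the ball by (3.5), and $M_t=1$.

For large $\tau$, the right side of (4.8) is less than $\mathbb P(|x^\tau|<R)$. So, with positive probability, no failure occurs. On that event $M_t\equiv1$, and (4.8) with arbitrarily large $b$ shows that $\Delta_t\to0$ almost surely. Lemma 3.2 gives $x^t\to x^*$. By Lemma 2.3, a set of points $x^\tau$ of positive measure pulls back to a set of starting points of positive measure. □

## 5 Strictly feasible convex constraints

We now return to (1.1) with nonlinear inequalities. The next theorem shows that strict feasibility can remove the threshold.

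**Theorem 5.1** *Let $f_0,\dots,f_m$ be convex and of class $C^2$. Suppose that $f_0$ is coercive and (P) has a strictly feasible point. Let $k\in(0,1)$, $\sigma>0$ and $s_t=\theta/(t+t_0)$ with $\theta,t_0>0$. For sufficiently large $q$, the iteration (3.1) with $\varphi_{q,k}$ in place of $\varphi$ converges to a solution of (P) almost surely on the event that it is bounded.*

*Proof* Put the strictly feasible point at the origin. Convexity gives $\langle\nabla f_i(x),x\rangle\ge c$ wherever $f_i(x)\ge0$, $i\in I$. In particular, the sets $\{f_i=0\}$ are null. Define

$$\bar x^{t+1}=x^t-s_t\nabla\varphi_{q,k}(x^t),\qquad \kappa_t=\min\Big\{1,\ s_t\sum_{i\in I:\,f_i(x^t)>0}f_i(x^t)^{k-1}\Big\}.$$

Fix $R$, and let $\mathcal E_t=\{|\bar x^j|\le R,\ 1\le j\le t\}$. Put $\mu_t=\mathbb E[\kappa_t;\mathcal E_t]$ and $\nu_t=\mathbb E[\kappa_t^2;\mathcal E_t]$. With $c$ small and $C$ large,

$$\min\{|\bar x^{t+1}|^2,R^2\}\le|x^t|^2+Cs_t-c\kappa_t+C\kappa_t^2.$$

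This follows by expansion when $|x^t|\le R+1$ and $\kappa_t<1$, and is immediate otherwise. Since $x^t=\bar x^t-s_{t-1}\xi_{t-1}$, taking expectations on $\mathcal E_t$ and summing gives

$$\sum_{t=1}^N\mu_t\le C\log(N+1)+C\sum_{t=1}^N\nu_t.\tag{5.1}$$

For large $t$, put $d=s_t^{1+k}$ and $r=s_td^{k-1}=s_t^{k^2}$. Condition on $\bar x^1,\dots,\bar x^t$ in $\mathcal E_t$, and use polar coordinates for $x^t$. On each ray, $\{0<f_i<d\}$ is an interval.

Suppose that this interval meets the ball $|x-\bar x^t|\le s_t^{1-k}$. Then its length is $O(d)$, and the radial derivative of $f_i$ on it lies between two positive constants. The Gaussian density and the polar Jacobian vary on it by bounded factors, because $s_t^{1-k}d=s_t^2$. So the conditional density of $f_i(x^t)$ on such an interval is at most $C/d$. The other intervals have total probability $O(t^{-2})$.

Fix $1<p<\min\{2,\alpha\}$. Then

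$$\frac1d\int_0^d\min\{1,s_tu^{k-1}\}^2\,du\le\frac1d\int_0^d(s_tu^{k-1})^p\,du\le Cr^p.$$

Moreover, $\kappa_t\ge r$ when $0<f_i(x^t)<d$, while $s_tf_i(x^t)^{k-1}\le r$ when $f_i(x^t)\ge d$. It follows that

$$\nu_t\le Cr^{p-1}\mu_t+Ct^{-2}.$$

By (5.1), $\sum_{t\le N}\mu_t=O(\log N)$. Dyadic summation then gives $\sum\nu_t<\infty$. Since $R$ is arbitrary and $s_t\xi_t\to0$, we have $\sum|s_t\nabla\varphi_{q,k}(x^t)|^2<\infty$ almost surely on bounded runs.

Let $f^*$ be the optimal value. Slater's condition provides Lagrange multipliers, so the $l_1$ penalty is exact. The set $\{f_0\le f^*\}$ is bounded. Hence, for large $q$, the function $\varphi_{kq,k}-f^*$ is nonnegative and vanishes only at solutions. For each solution $x^*$, convexity gives

$$\langle\nabla\varphi_{q,k}(x),x-x^*\rangle\ge\varphi_{kq,k}(x)-f^*.$$

Therefore

$$\mathbb E\big[|x^{t+1}-x^*|^2\mid x^0,\dots,x^t\big]\le|x^t-x^*|^2-2s_t\big(\varphi_{kq,k}(x^t)-f^*\big)+s_t^2\big(|\nabla\varphi_{q,k}(x^t)|^2+n\sigma^2\big).$$

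By the Robbins–Siegmund theorem [20], almost surely on the event that the last terms are summable, $|x^t-x^*|$ converges and the subtracted terms are summable. Thus some limit point is a solution. Applying the convergence of distances to a countable dense set of solutions shows that the whole sequence converges to it. □

## 6 Examples

**Example 6.1** In the setting of Theorem 4.2, let $s_t=\theta(t+1)^{-a}$ with $0<a\le1$. Condition (1.3) becomes $a>(1-k)(2-k)$. Table 1 lists the resulting exponents. In particular, the common choice $s_t\propto t^{-1/2}$ fails for the square root penalty.

**Table 1** Step size exponents satisfying (1.3)

| $k$ | $1/3$ | $2/5$ | $1/2$ | $2/3$ | $3/4$ |
|---|---|---|---|---|---|
| $a$ | none | $(24/25,1]$ | $(3/4,1]$ | $(4/9,1]$ | $(5/16,1]$ |

**Example 6.2** Consider $\frac12|Ax-y|^2+q\sum_j|x_j|^k$, where $A$ has full column rank and $q>0$ is arbitrary. Let $\sigma=0$ and $L=\|A\|^2$.

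For $k=\frac12$, take $s_t=\theta/(t+t_0)$ with $\theta<1/(3L)$ and $t_0$ large. By Theorem 3.1, almost every run is bounded and has only stationary limit points.

For $k=\frac13$, Theorem 4.1 shows that, for every step size sequence allowed in Algorithm 3.1, almost no run converges to a vector with a zero entry.

## 7 Concluding remarks

For linear equality constraints, the order $k_*=(3-\sqrt5)/2$ separates two regimes. Above it, and hence throughout the range $[\frac12,1)$ considered in [5], gradient descent with suitable steps converges under the hypotheses of Theorem 4.2, with a fixed penalty parameter and no smoothing. Below it, no step size sequence of the kind considered here succeeds, and the method itself has to be changed.

Some cases are not settled. At $k=k_*$, Theorem 4.1 rules out harmonic steps, but not sequences with $\sum s_t/\log(1/s_t)<\infty$. Without noise, we have not shown that (1.3) alone gives convergence from almost every point. Nonlinear equality constraints are not treated.
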